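# Exponential worst-case complexity of an interior point method for derivative-free optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many iterations the log-barrier derivative-free method LOG-DFL of Brilli, Liuzzi and Lucidi needs to find an $\eta$-approximate KKT point. The worst case is $\exp(\Theta(1/\eta))$. For every choice of the parameters, the lower bound is attained on one quadratic problem with four variables and two quadratic constraints, from starting points at which both constraints have unit slack. The method moves exponentially close to an edge of the feasible region and then winds around it in steps that all pass the sufficient decrease test. The related direct search method LOG-DS also has an exponential lower bound. In contrast, LOG-DFL is polynomial on convex problems and on problems with a single inequality constraint. Finally, scaling the sufficient decrease test by the constraint slack reduces the general cost to $O(\eta^{-3})$ function evaluations, without gradient estimates or knowledge of any problem constant.

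## 1. Introduction

This paper concerns the cost of solving, from function values alone, the problem

$$
\min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad l\le x\le u, \tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^q$, $m\ge1$, $q\ge0$, and the bounds $l<u$ are finite. We write

$$
\mathcal S=\{x: g(x)\le0\},\qquad X=\{x: l\le x\le u\},\qquad \Omega=\{x\in X: g(x)<0\}.
$$

The inequalities are unrelaxable, so function values are used only in $\Omega$. Brilli, Liuzzi and Lucidi [5] treat this problem through the merit function

$$
P(x;\epsilon)=f(x)-\epsilon\sum_{j=1}^m\log(-g_j(x))+\frac1\epsilon\|h(x)\|^2,
$$

with $P=+\infty$ outside $\Omega$. They also allow other exponents in the last term, which plays no role in our lower bounds. Their algorithm, LOG-DFL, performs linesearches on $P$ along the coordinate directions. It reduces $\epsilon$ when the stepsizes are small compared with both $\epsilon$ and the constraint slacks. The approach was later carried over to direct search, under the name LOG-DS [3], and to MADS [1].

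The guarantees in [3, 5] are asymptotic, and to our knowledge no complexity bound is available for either method. For unconstrained and bound-constrained problems, linesearch methods of this kind reach accuracy $\eta$ in $O(\eta^{-2})$ iterations [2, 4]. It is natural to ask what the barrier adds to this cost.

The closest earlier work suggests a polynomial answer. Hinder and Ye [8, Section 2] observe that level sets of the log barrier come exponentially close to the boundary, so that standard arguments give only exponential bounds. They show that gradient descent with a constant stepsize really is exponentially slow, whereas an adaptive stepsize finds an approximate Fritz John point in $O(\eta^{-3})$ iterations. Their stepsize rule uses Lipschitz constants, and it is combined with gradient estimates in [12]. The order $\eta^{-2}$ is attainable with derivatives [9] or with local models built from gradient estimates [7].

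LOG-DFL keeps an adaptive stepsize for each coordinate and can enlarge it by an arbitrary factor in one iteration. Nevertheless, we prove that its worst case is exponential. Our results are as follows.

- LOG-DFL can require $e^{c/\eta}$ iterations (Theorem 4.2), and so can LOG-DS (Theorem 4.4).
- For LOG-DFL, $e^{C/\eta}$ iterations always suffice. Without equality constraints, polynomially many suffice if $m=1$ or if the problem is convex (Theorem 4.7).
- With a rescaled acceptance test, $O(\eta^{-3})$ evaluations suffice for the full problem (1.1), and $O(\eta^{-2})$ suffice in the convex case (Theorem 5.2).

Section 2 fixes the assumptions and the measure of accuracy. Section 3 exhibits a slow cycle of the linesearch for fixed $\epsilon$. Section 4 shows that the complete algorithm can enter this cycle by itself, and proves the upper bounds. Section 5 analyses the modified method, and Section 6 contains final comments. An estimate shared by the upper bounds is proved in Appendix A.

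## 2. Notation and preliminary results

The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is a vector of ones, and $(x)_i$ is the $i$th component of $x$. Let $D=\{\pm e^1,\dots,\pm e^n\}$. For $x\in X$ and $d\in D$, let $b(x,d)$ be the largest $\alpha$ with $x+\alpha d\in X$. The directions $d\in D$ with $b(x,d)>0$ generate the cone $D(x)$ of feasible directions of $X$ at $x$. We set

$$
s(x)=\min_j(-g_j(x)),\qquad L(x,\lambda,\mu)=f(x)+\lambda^Tg(x)+\mu^Th(x),
$$

$$
\chi(x,v)=\max_{d\in D}\ \min\{b(x,d),-v^Td\}.
$$

The last quantity is the usual projected residual $\|x-\Pi_X(x-v)\|_\infty$.

**Definition 2.1** ($\eta$-KKT point). A point $x\in\mathcal S\cap X$ is an $\eta$-KKT point if, for some $\lambda\ge0$ and $\mu$,

$$
\chi(x,\nabla_xL(x,\lambda,\mu))\le\eta,\qquad |\lambda^Tg(x)|\le\eta,\qquad \|h(x)\|_\infty\le\eta .
$$

The following assumption is in force throughout. It uses the Mangasarian–Fromovitz constraint qualification (MFCQ) in the form given in [5].

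**Assumption 2.2.** The functions $f,g,h$ have Lipschitz continuous gradients on $X$. At every $x\in\mathcal S\cap X$:

(a) no $\mu\ne0$ satisfies $(\nabla h(x)\mu)^Td\ge0$ for all $d\in D(x)$;

(b) some $d\in D(x)$ satisfies $\nabla h(x)^Td=0$, and $\nabla g_j(x)^Td<0$ whenever $g_j(x)=0$.

Let $M\ge1$ bound, on $X$, the absolute values of $f,g_j,h_j$, the norms of their gradients, and the Lipschitz constants of these gradients.

**Proposition 2.3.** There is $\kappa>0$ with the following property. Suppose that $x\in\mathcal S\cap X$, $\lambda\ge0$, $\|\lambda\|_1+\|\mu\|_1=1$ and $|\lambda^Tg(x)|\le\kappa$. Then some $d\in D$ satisfies

$$
b(x,d)>\kappa,\qquad (\nabla g(x)\lambda+\nabla h(x)\mu)^Td<-\kappa .
$$

*Proof.* Put $v=\nabla g(x)\lambda+\nabla h(x)\mu$. The function $\max\{|\lambda^Tg(x)|,\chi(x,v)\}$ is continuous on the compact set of normalized triples $(x,\lambda,\mu)$. At a zero of this function, $\lambda$ is supported on the active constraints and $v^Td\ge0$ on $D(x)$. Then (b) gives $\lambda=0$ and (a) gives $\mu=0$, a contradiction. Take $\kappa$ equal to half the minimum. ∎

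## 3. The linesearch when $\epsilon$ is fixed

Fix $\gamma>0$ and $\theta,\delta\in(0,1)$. A step $\alpha>0$ from $y\in\Omega$ along $d$ is *accepted* if

$$
P(y+\alpha d;\epsilon)\le P(y;\epsilon)-\gamma\alpha^2, \tag{3.1}
$$

and *rejected* otherwise. Each iteration of the method in [5] performs the following sweep.

> **Exploration.** Given $x_k$, tentative steps $\tilde\alpha_k^i$ and directions $d_k^i\in\{\pm e^i\}$, set $y_k^1=x_k$. For $i=1,\dots,n$:
>
> 1. Take $d=d_k^i$ and $b=b(y_k^i,d)$. If $b>0$, try the step $\alpha=\min\{\tilde\alpha_k^i,b\}$ from $y_k^i$. If no step is accepted, do the same with $d=-d_k^i$.
> 2. If a step was accepted along $d$, *expand* it: while $\alpha<b$ and the step $\min\{\alpha/\delta,b\}$ from $y_k^i$ is accepted, replace $\alpha$ by that step. Set $\alpha_k^i=\tilde\alpha_{k+1}^i=\alpha$ and $d_{k+1}^i=d$.
> 3. Otherwise set $\alpha_k^i=0$, $\tilde\alpha_{k+1}^i=\theta\tilde\alpha_k^i$ and $d_{k+1}^i=d_k^i$.
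> 4. Set $y_k^{i+1}=y_k^i+\alpha_k^id_{k+1}^i$.

In [5] the treatment of an infeasible first trial step is left open. Here it is cut at the bounds and rejected if it leaves $\Omega$. Remark 4.3 discusses backtracking instead.

### 3.1. A cycle around an edge

For $T\in(0,1]$, consider the linear program

$$
\min\ -T\,\mathbf 1^Tx\quad\text{s.t.}\quad -TAx\le0,\quad x\in[0,1]^3,\qquad
A=\begin{pmatrix}2&-3&1\\-1&3&-2\end{pmatrix}. \tag{3.2}
$$

Since $A\mathbf 1=0$, the two constraints meet in an edge with direction $\mathbf 1$. The columns $a^1,a^2,a^3$ of $A$ are the successive sides of the triangle

$$
w^1=(2,2)\ \longrightarrow\ w^2=(4,1)\ \longrightarrow\ w^3=(1,4)\ \longrightarrow\ w^1 .
$$

At each vertex the product of the coordinates is $4$. A sweep around a scaled copy of this triangle therefore never changes the barrier, however close to the edge it runs. This recalls Powell's cycling examples for coordinate descent [11], although here only the slacks cycle, while $x$ advances along a helix.

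**Proposition 3.1.** Let $\tau_0=\min\{1/\theta,1/\delta,2\}$ and

$$
0<\sigma\le\min\{T/\gamma,\ (\tau_0-1)\epsilon/4,\ 1/8\}.
$$

In problem (3.2), let $x\in[0,3/4]^3$ satisfy $Ax=\sigma w^1$.

(i) Every step of length at least $\tau_0\sigma$ from $x$ along a direction of $D$ is rejected.

(ii) With tentative steps $\sigma,\sigma,\sigma$ and directions $e^1,e^2,e^3$, the Exploration leads from $x$ to $x+\sigma\mathbf 1$. It leaves the tentative steps and directions unchanged.

In both cases, trial steps that end in $\mathcal S$ have length at most $2\sigma$.

*Proof.* Let $\pi(w)$ be the product of the two components of $w$. Then

$$
\begin{aligned}
\pi(w^1+\tau a^1)&=\pi(w^3+\tau a^3)=4-2\tau(\tau-1), &\quad \pi(w^2+\tau a^2)&=4-9\tau(\tau-1),\\
\pi(w^1+\tau a^2)&=4-9\tau^2, &\quad \pi(w^1+\tau a^3)&=4-2\tau(\tau+1).
\end{aligned}
$$

For $|\tau|\ge1$, each of these is at most $4-2|\tau|(|\tau|-1)$. Hence a corresponding step of signed length $\tau\sigma$ can end in $\mathcal S$ only if $|\tau|\le2$, and in $\Omega$ only if $|\tau|<2$.

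If $\tau_0\le|\tau|<2$, the barrier term increases by at least

$$
-\epsilon\log\Big(1-\frac{\tau_0-1}2\Big)\ge\frac{\epsilon(\tau_0-1)}2\ge2\sigma,
$$

while the objective decreases by less than $2\sigma$. So all these steps with $|\tau|\ge\tau_0$ are rejected, which proves (i).

In (ii), the step $\sigma$ along $e^i$ takes $Ax/\sigma$ from $w^i$ to the next vertex. It decreases $P$ by $T\sigma\ge\gamma\sigma^2$ and is accepted. The first expansion has length at least $\min\{\sigma/\delta,1/4\}\ge\tau_0\sigma$ and is rejected. ∎

For example, take $T=1$, $\gamma=10^{-4}$, $\epsilon=0.1$, $\theta=\delta=1/2$, unit initial steps and $x_0=2^{-30}(4,2,0)$. After 30 sweeps without a move, the cycle runs for more than $5\cdot10^8$ sweeps. This starting point is very close to the boundary. The next section removes that feature.

## 4. Complexity of the main algorithm

We allow the barrier parameter its own reduction factor $\theta_\epsilon$. The method analysed in [5] has $\theta_\epsilon=\theta$. As in the experiments of [5], all coordinates have the same initial step.

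> **Algorithm LOG-DFL.**
>
> **Data.** $x_0\in\Omega$; $\epsilon_0,\gamma,\tilde\alpha_0>0$; $\theta,\theta_\epsilon,\delta\in(0,1)$; $p>1$. Set $\tilde\alpha_0^i=\tilde\alpha_0$ and $d_0^i=e^i$.
>
> For $k=0,1,\dots$:
>
> **Step 1.** Perform the Exploration with parameter $\epsilon_k$.
>
> **Step 2.** Let $\Delta_k=\max_i\{\tilde\alpha_k^i,\alpha_k^i\}$ and $(g_{\min})_k=\min_{1\le i\le n+1}s(y_k^i)$. If
> $$\Delta_k\le\min\{\epsilon_k^p,(g_{\min})_k^2\}, \tag{4.1}$$
> set $\epsilon_{k+1}=\theta_\epsilon\epsilon_k$. Otherwise set $\epsilon_{k+1}=\epsilon_k$.
>
> **Step 3.** Choose $x_{k+1}$ with $P(x_{k+1};\epsilon_k)\le P(y_k^{n+1};\epsilon_k)$.

The lower bound uses the basic choice $x_{k+1}=y_k^{n+1}$. The upper bounds hold for every choice in Step 3.

### 4.1. The lower bound

We add a fourth variable to (3.2). The barrier holds this variable at its lower bound until $\epsilon$ is of order $\eta$. One expansion then carries it to its upper bound. The resulting constant decrease of $f$ pays for reducing the slack to $e^{-c/\eta}$, and the cycle begins.

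Fix

$$
0<T\le\min\{1,\ \epsilon_0,\ \theta_\epsilon(1-\theta_\epsilon)/\gamma\}. \tag{4.2}
$$

While the method rests at a point with unit slack, its steps and barrier parameters are

$$
\bar\alpha_k=\theta^k\tilde\alpha_0,\qquad \bar\epsilon_0=\epsilon_0,\qquad
\bar\epsilon_{k+1}=\begin{cases}\theta_\epsilon\bar\epsilon_k&\text{if }\bar\alpha_k\le\min\{\bar\epsilon_k^p,1\},\\ \bar\epsilon_k&\text{otherwise.}\end{cases}
$$

Let $J=\{k\ge1:\bar\epsilon_k<\bar\epsilon_{k-1}\}$. Let $v_k$ be the unique number in $[\delta,1)$ of the form $\bar\alpha_k\delta^j/T$ with $j\in\mathbb Z$.

**Proposition 4.1.**

(i) The set $J$ is infinite and has bounded gaps.

(ii) For all $k$, $\ \gamma T\min\{\bar\alpha_k,T\}\le(1-\theta_\epsilon)\bar\epsilon_k$.

(iii) There is $\rho_0<1$ such that, of any two consecutive elements of $J$, at least one satisfies $v_k\le\rho_0$.

*Proof.* (i) The set is infinite because $\bar\alpha_k\to0$. Let $G$ be a positive integer with $\theta^G\le\theta_\epsilon^p$. After a reduction, the test holds again within $G$ iterations.

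(ii) Looking at the last reduction before $k$, if there is one, gives $\bar\epsilon_k\ge\min\{\epsilon_0,\theta_\epsilon\bar\alpha_k^{1/p}\}$. Hence

$$
\min\{\bar\alpha_k,T\}\le\min\{\bar\alpha_k^{1/p},\epsilon_0\}\le\bar\epsilon_k/\theta_\epsilon,
$$

and (4.2) gives the claim.

(iii) If $\log\theta/\log\delta$ is rational, $v_k$ takes finitely many values, all below one. Otherwise, for consecutive $k<k'$ in $J$, the ratio $v_{k'}/v_k$ belongs to $\{\theta^i\delta^j:1\le i\le G,\ j\in\mathbb Z\}$. This set has positive distance from $1$, so the smaller of $v_k,v_{k'}$ is bounded away from $1$. ∎

Choose $\rho\in(\rho_0,1)$ with $(1-\rho)^2<2\rho^2T$, and put

$$
\psi(v)=(1-v)(1-v/\rho),\qquad \beta=-\psi'(0)=1+1/\rho>2 .
$$

Our example, in the variables $(x,t)\in[0,1]^3\times[0,T]$, is

$$
\min\ -t\,\mathbf 1^Tx-2\gamma t^2\qquad\text{s.t.}\qquad -tAx-\psi(t/T)\mathbf 1\le0 . \tag{4.3}
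$$

Its functions are quadratic and do not depend on $\eta$. For $t=T$ it reduces to (3.2), up to a constant in the objective.

**Theorem 4.2.** For every choice of the parameters of LOG-DFL, problem (4.3) satisfies Assumption 2.2, and there is $c>0$ with the following property. For every sufficiently small $\eta>0$ there is a starting point with $f=0$ and $g=(-1,-1)$ from which no iterate and no trial point of the first $e^{c/\eta}$ iterations is an $\eta$-KKT point.

*Proof.* **The constraint qualification.** Suppose that constraint $j$ is active. Then $t>0$ and $(Ax)_j=-\psi(t/T)/t$. This number is nonpositive if $t\le\rho T$, and otherwise it is at most $(1-\rho)^2/(4\rho^2T)<1/2$. The point $\hat x=(1,1/2,0)$ has $A\hat x=(1/2,1/2)$. So $(\hat x-x,0)$ is a direction as required in Assumption 2.2(b).

**The starting point.** Let $\bar k$ be the largest element of $J$ such that $v_{\bar k}\le\rho_0$ and

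$$
\epsilon:=\bar\epsilon_{\bar k}\ge(4+\beta/T)\eta . \tag{4.4}
$$

By Proposition 4.1, $\epsilon=\Theta(\eta)$ and $\bar k=O(\log(1/\eta))$. Let $N$ be the largest index for which $\sigma:=\bar\alpha_N$ satisfies

$$
-2\epsilon\log(2T\sigma)\le\gamma T^2(1-\rho^2). \tag{4.5}
$$

Then $N=\Theta(1/\eta)$, so $N>\bar k$ and $\sigma=\exp(-\Theta(1/\eta))$. We start at $(x^0,0)$, where

$$
x^0=\xi\mathbf 1+\sigma(4,2,0),\qquad \xi=\frac{2\beta\epsilon}{3T}-2\sigma .
$$

For small $\eta$ we have $\epsilon\le\xi=O(\eta)$. Moreover, $Ax^0=\sigma w^1$ and $T\mathbf 1^Tx^0=2\beta\epsilon$.

At any point $(x,vT)$ with $Ax=\sigma w^1$, both slacks equal

$$
S(v)=\psi(v)+2T\sigma v .
$$

With barrier parameter $\epsilon'$, the step $vT$ from $(x^0,0)$ along $e^4$ is therefore accepted exactly when $S(v)>0$ and

$$
-2\epsilon'\log S(v)\le2\beta\epsilon v+\gamma T^2v^2. \tag{4.6}
$$

**Iterations $k<\bar k$: the method rests.** We argue by induction on $k$. At $t=0$ the merit function does not depend on $x$, so all steps in $x$ are rejected. The step tried along $e^4$ has $vT=\min\{\bar\alpha_k,T\}$. Since $\psi(v)\le e^{-\beta v}$ on $[0,1]$, we have $S(v)\le e^{-\beta v}(1+2T\sigma e^\beta v)$. Thus, if $S(v)>0$, the left side of (4.6) with $\epsilon'=\bar\epsilon_k$ is at least

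$$
(2\beta-4T\sigma e^\beta)\,\bar\epsilon_kv .
$$

By $\epsilon\le\theta_\epsilon\bar\epsilon_k$ and Proposition 4.1(ii), the right side is at most

$$
(2\beta\theta_\epsilon+1-\theta_\epsilon)\,\bar\epsilon_kv .
$$

The last coefficient is a constant smaller than $2\beta$. For small $\eta$ the step is therefore rejected.

**Iteration $\bar k$: the method reaches $t=T$.** The barrier parameter is now $\epsilon$, and the steps in $x$ are again rejected. On $[0,\rho_0]$, Taylor's formula gives

$$
-\log S(v)\le-\log\psi(v)\le\beta v+C_0v^2,
$$

with $C_0$ independent of $\eta$. Once $2C_0\epsilon\le\gamma T^2$, condition (4.6) holds for all $v\in(0,\rho_0]$. By (4.5) it also holds for $v=1$. The values of $v$ tried by the linesearch are

$$
\bar\alpha_{\bar k}/T,\quad \bar\alpha_{\bar k}/(\delta T),\quad\dots,\quad v_{\bar k},\quad 1 .
$$

Since $v_{\bar k}\le\rho_0$, all are accepted, and the new iterate is $(x^0,T)$.

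**The method cannot return.** Suppose that $Ax=\sigma w^1$. A step from $(x,T)$ to a point $(x,vT)\in\Omega$ with $v<1$ increases $f$ by at least $2\gamma T^2(1-v^2)$. If $v\ge\rho$, then $S(v)\le S(1)$, so the barrier does not decrease. If $v<\rho$, then $S(v)\le1$, so by (4.5) the barrier decreases by at most $\gamma T^2(1-\rho^2)$. In both cases the step is rejected.

**Later iterations: the method cycles.** From iteration $\bar k$ on, as long as $t$ remains equal to $T$, each sweep ends with $Ax=\sigma w^1$, and $\tilde\alpha_k^1\ge\sigma$, we have

$$
\Delta_k\ge\sigma>(2T\sigma)^2\ge(g_{\min})_k^2 .
$$

The barrier parameter then stays equal to $\epsilon$. For small $\eta$, Proposition 3.1 applies. By part (i), all steps in $x$ are rejected for $\bar k<k<N$. This includes steps cut at the bounds, because $\xi\ge\tau_0\sigma$.

At iteration $N$ the first three tentative steps equal $\sigma$, and their directions are still $e^1,e^2,e^3$. By part (ii), each of the next $\lfloor1/(2\sigma)\rfloor$ iterations adds $\sigma\mathbf 1$ to $x$. The fourth coordinate is always explored at a point with $Ax=\sigma w^1$, so it does not move.

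**No point is an $\eta$-KKT point.** Consider an iterate or trial point $(x,t)\in\mathcal S$ produced so far. At least two components of $x$ are at least $\xi$, so $\mathbf 1^Tx\ge2\epsilon$. Also, either $t=0$ or $x\in[0,3/4]^3$. Let $\lambda\ge0$ satisfy $|\lambda^Tg|\le\eta$.

If $t>\eta$, then $A\mathbf 1=0$ gives $\mathbf 1^T\nabla_xL=-3t$. Some component of $\nabla_xL$ is thus below $-\eta$, and the corresponding variable is at least $1/4$ from its upper bound. Hence $\chi>\eta$.

If $t\le\eta$, both slacks are at least $1/2$, so $\|\lambda\|_1\le2\eta$. Using $\|Ax\|_\infty\le3$, $|\psi'|\le\beta$ and (4.4), we get

$$
\partial_tL\le-2\epsilon+2\eta(3+\beta/T)\le-2\eta .
$$

Since $T-t>\eta$, again $\chi>\eta$. Finally, $\lfloor1/(2\sigma)\rfloor\ge e^{c/\eta}$ for a suitable $c>0$. ∎

**Remark 4.3.** Suppose that $\theta\le1/2$, and that an infeasible first trial step is multiplied by $\theta$ until it ends in $\Omega$. The theorem still holds. The estimates along $\pm e^4$ also cover shorter steps. After iteration $\bar k$, the steps in $x$ are not cut at the bounds, since $\bar\alpha_{\bar k}=O(\epsilon^p)<\xi$. Steps of length at least $2\sigma$ leave $\Omega$, so backtracking stops exactly at $\sigma$ and the cycle begins at iteration $\bar k+1$.

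### 4.2. The direct search counterpart

The phenomenon does not depend on the linesearch or on the cyclic order. Consider LOG-DS [3] with poll set $D$, test (3.1), no search step, and the usual stepsize factors $2$ and $1/2$. It has a single stepsize $\alpha_k$, with $\alpha_0=\tilde\alpha_0$. If this step is accepted along some $d\in D$, the method takes one such step and doubles $\alpha_k$. Otherwise it halves $\alpha_k$, and multiplies $\epsilon_k$ by $\theta_\epsilon$ if $\alpha_{k+1}\le\min\{\epsilon_k^p,s(x_k)^2\}$.

**Theorem 4.4.** For all $\gamma,\tilde\alpha_0,\epsilon_0,\theta_\epsilon,p$, there are $c>0$ and a $C^\infty$ problem with $n=4$, $m=2$, $q=0$ that satisfies Assumption 2.2 and has the following property. For every sufficiently small $\eta$ there is a starting point with $f=0$ and $g=(-1,-1)$ from which none of the first $e^{c/\eta}$ iterates of this method is an $\eta$-KKT point. This holds for every polling order and for complete polling.

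*Proof.* Choose $T=2^{-i}\tilde\alpha_0$, with $i\in\mathbb N$, satisfying (4.2). Let $\varphi:\mathbb R\to[0,1]$ be smooth, with $\varphi(t)=0$ for $t\le T/2$ and $\varphi(t)=1$ for $t\ge2T/3$. On $[0,1]^3\times[0,T]$, set

$$
f=-\frac\gamma2t\big((x)_1+(x)_2\big)-2\gamma t^2,\qquad
-g=(1-\varphi(t))\Big(1-\frac tT\Big)\mathbf 1+\varphi(t)Bx,\qquad
B=\begin{pmatrix}1&-1&-2\\-1&1&3\end{pmatrix}.
$$

If constraint $j$ is active, then $\varphi(t)>0$ and $(Bx)_j\le0$. Since $\hat x=(1,0,2/5)$ has $B\hat x>0$, the direction $(\hat x-x,0)$ verifies the MFCQ.

Define the resting sequences and $J$ as before, with $\theta=1/2$ and with $\bar\alpha_{k+1}$ in the test. Parts (i) and (ii) of Proposition 4.1 hold with the same proofs. Let $\bar k$ be the largest element of $J$ with $\epsilon:=\bar\epsilon_{\bar k}\ge2\eta$, and put $\alpha_*=\bar\alpha_{\bar k}$. Let $\sigma$ be the smallest $\bar\alpha_N$ with $-2\epsilon\log\sigma\le\gamma T^2/4$. As before, $\sigma=\exp(-\Theta(1/\eta))$ and $N>\bar k$. We start at $t=0$ and

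$$
x^0=(\xi+7\sigma,\ \xi,\ 3\sigma),\qquad\text{where}\quad \frac\gamma2(2\xi+7\sigma)=\frac{2\epsilon}T .
$$

Then $Bx^0=\sigma(1,2)$. We show that at most one direction is acceptable at each iteration.

For $k<\bar k$, steps in $x$ do not change $P$. A step $\alpha=\bar\alpha_k\le T$ along $e^4$ has $\alpha=T$ or $\alpha\le T/2$. In either case it raises the barrier by at least $2\bar\epsilon_k\alpha/T$. Acceptance would require this increase to be at most

$$
2\epsilon\alpha/T+\gamma\alpha^2\le(1+\theta_\epsilon)\bar\epsilon_k\alpha/T .
$$

So the method rests.

From iteration $\bar k$ it passes through the states $t=\alpha-\alpha_*$ with stepsize $\alpha=\alpha_*,2\alpha_*,\dots,T/2$. Indeed, in such a state the step along $-e^4$ leaves $X$. Steps in $x$ leave $g$ unchanged and decrease $f$ by less than $\gamma\alpha^2$. The step along $e^4$ decreases $f$ by at least $2\epsilon\alpha/T+2\gamma\alpha^2$. If $\alpha\le T/4$, it raises the barrier by at most

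$$
\frac{2\epsilon\alpha}{T-2\alpha}\le\frac{2\epsilon\alpha}T+\frac{8\epsilon\alpha^2}{T^2}.
$$

If $\alpha=T/2$, it raises the barrier by at most $\gamma T^2/4=\gamma\alpha^2$. For small $\eta$ it is accepted in both cases. The method thus reaches $t=T-\alpha_*$.

Now let $t\ge T-\alpha_*$ and $Bx\in\{\sigma(1,2),\sigma(2,1)\}$. Steps along $-e^4$ are rejected. Those ending at $t\ge2T/3$ increase $f$ and leave $g$ unchanged. Longer ones increase $f$ by at least $\gamma T^2$ and decrease the barrier by at most $\gamma T^2/4$. Steps of length at least $2\sigma$ along $\pm e^1,\pm e^2$ leave $\Omega$, as do steps of length at least $\sigma$ along $\pm e^3$.

Hence the stepsize falls to $\alpha_*$, the method moves to $t=T$, and the stepsize then falls to $\sigma$. With stepsize $\sigma$, the only acceptable direction is $e^1$ when $Bx=\sigma(1,2)$, and $e^2$ when $Bx=\sigma(2,1)$. These moves exchange the two slack vectors, and each is followed by one failed poll with stepsize $2\sigma$. The barrier parameter stays fixed, because $\sigma>\sigma^2=s(x,t)^2$.

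The first $1/(2\sigma)$ iterates therefore have $x\in[0,3/4]^3$. At those with $t\le T/2$, complementarity gives $\|\lambda\|_1\le2\eta$, so $\partial_tL\le2(\eta-\epsilon)/T\le-2\eta$. At the others, $(e^1+e^2)^T\nabla L=-\gamma t\le-\gamma T/2$. In both cases $\chi>\eta$ for small $\eta$. ∎

### 4.3. Upper bounds

We return to LOG-DFL on the general problem (1.1), and assume $p\ge2$ if $q>0$. Fix $P_0$ and consider any starting point with $P(x_0;\epsilon_0)\le P_0$. From now on, $C$ and $c$ denote positive constants that depend only on the problem, the parameters and $P_0$. They may change from line to line.

A *stage* is a maximal sequence of iterations with the same barrier parameter. We call the problem *convex* if $q=0$ and $f,g_1,\dots,g_m$ are convex on $X$. As in [5], the multiplier estimates are

$$
\lambda_j(x;\epsilon)=\frac{\epsilon}{-g_j(x)},\qquad \mu(x;\epsilon)=\frac{2h(x)}\epsilon . \tag{4.7}
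$$

With these multipliers, $\nabla_xL=\nabla P$. The next result, proved in Appendix A, quantifies the test (4.1).

**Proposition 4.5.** There is $\epsilon_*>0$ with the following property. If (4.1) holds and $\epsilon_k\le\epsilon_*$, then the multipliers (4.7) at $x_k$ are bounded by $C$, and with them $x_k$ is a $C\epsilon_k$-KKT point. In particular, $s(x_k)\ge c\epsilon_k$.

**Proposition 4.6.** Let $V$ be the total decrease of $P(\cdot;\epsilon)$ in a stage with parameter $\epsilon$, and let $y$ be any point visited in that stage.

(i) We have $V\le C$ and $s(y)\ge e^{-C/\epsilon}$.

(ii) If the problem is convex, then $V\le C\epsilon$ and $s(y)\ge c\epsilon$.

*Proof.* (i) The function

$$
Q(x;\epsilon)=f(x)-\min_Xf+\epsilon\sum_j\log\frac{M}{-g_j(x)}+\frac{\|h(x)\|^2}\epsilon
$$

differs from $P(x;\epsilon)$ by a quantity independent of $x$. Its objective, barrier and penalty terms are all nonnegative, so $Q(x;\theta_\epsilon\epsilon)\le Q(x;\epsilon)/\theta_\epsilon$. It does not increase within a stage. By Proposition 4.5, it is at most $C$ at the last iteration of each stage with $\epsilon\le\epsilon_*$. The number of other stages is bounded. Thus $Q\le C$ along the whole run, and both claims follow.

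(ii) By (i), we may disregard a bounded number of initial stages. Let iteration $k$ end the preceding stage, with parameter $\epsilon'=\epsilon/\theta_\epsilon\le\epsilon_*$, and put $\lambda=\lambda(x_k;\epsilon')$. The vector $v=\nabla_xL(x_k,\lambda)$ is bounded, and $\chi(x_k,v)\le C\epsilon'$. Summing over the coordinates gives $v^T(y-x_k)\ge-C\epsilon'$ for all $y\in X$.

For $y\in\Omega$, put $w_j=g_j(y)/g_j(x_k)$. Convexity of $L(\cdot,\lambda)$ gives $f(y)-f(x_k)\ge\epsilon'(\sum_jw_j-C)$. Hence, for $\vartheta\in\{1,\theta_\epsilon\}$,

$$
P(y;\vartheta\epsilon')-P(x_k;\vartheta\epsilon')\ge\epsilon'\Big(\sum_j(w_j-\vartheta\log w_j)-C\Big). \tag{4.8}
$$

Each summand is positive and tends to infinity as $w_j$ tends to $0$ or to $\infty$.

Take $\vartheta=1$ and $y=x_{k+1}$. The left side is nonpositive, so $|\log w_j|\le C$ at $x_{k+1}$. It follows that $P(x_{k+1};\epsilon)\le P(x_k;\epsilon)+C\epsilon$, and the same bound holds at every point of the new stage. Now (4.8) with $\vartheta=\theta_\epsilon$ gives $V\le C\epsilon$, and $w_j\ge c$ at all those points. Since $s(x_k)\ge c\epsilon'$, the proof is complete. ∎

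**Theorem 4.7.** Let $\eta\in(0,1]$ and $\bar p=\max\{p,2\}$. LOG-DFL produces an $\eta$-KKT point within

(i) $e^{C/\eta}$ iterations in general;

(ii) $C\eta^{1-2\bar p}$ iterations if the problem is convex;

(iii) $C\eta^{-2\bar p}$ iterations if $m=1$ and $q=0$.

In particular, on problem (4.3), the worst case over the starting points with $P(x_0;\epsilon_0)\le0$ is $\exp(\Theta(1/\eta))$.

*Proof.* By Proposition 4.5, it is enough to complete the stages with $\epsilon\ge c\eta$. Their parameters decrease geometrically, so it suffices to prove each bound for one stage, with $\epsilon$ in place of $\eta$.

Let the stage begin at $k_0$. By (3.1), $\gamma\sum_{k,i}(\alpha_k^i)^2\le V$. Also, $(\tilde\alpha_{k+1}^i)^2\le\theta^2(\tilde\alpha_k^i)^2+(\alpha_k^i)^2$. Summing over the stage gives

$$
\sum_k\Delta_k^2\le C\Big(V+\max_i(\tilde\alpha_{k_0}^i)^2\Big). \tag{4.9}
$$

Tentative steps never exceed $\max\{\tilde\alpha_0,\operatorname{diam}X\}$, so the right side is at most $C$. Every iteration that does not end the stage has

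$$
\Delta_k>\min\{\epsilon^p,(g_{\min})_k^2\}.
$$

Together with Proposition 4.6(i), this proves (i).

In the convex case, Proposition 4.6(ii) gives $V\le C\epsilon$, and $\Delta_k\ge c\epsilon^{\bar p}$ at these iterations. For $k_0>0$, the preceding test gives $\tilde\alpha_{k_0}^i\le\Delta_{k_0-1}\le C\epsilon^p$. The right side of (4.9) is thus at most $C\epsilon$, which proves (ii).

For (iii), it suffices to find $c_1>0$ such that $\Delta_k$ and $(g_{\min})_k$ cannot both be at most $c_1\epsilon$, since then again $\Delta_k\ge c\epsilon^{\bar p}$ at these iterations. Suppose that both are. All trial points of iteration $k$ lie in

$$
\mathcal B_k=\{x\in X:\|x-x_k\|\le(n+1/\delta)\Delta_k\}, \tag{4.10}
$$

and $|g|\le Cc_1\epsilon$ on this set. For small $c_1$, Proposition 2.3 gives $d\in D$ with $b(x_k,d)>\kappa>\Delta_k$ and $\nabla g^Td\le-\kappa/2$ on $\mathcal B_k$. Moving along $d$ within $\mathcal B_k$ therefore preserves strict feasibility. On $\mathcal B_k\cap\Omega$,

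$$
\nabla P^Td\le M-\frac{\kappa}{2Cc_1}\le-1\le-\frac{\gamma\Delta_k}\delta
$$

if $c_1$ is small enough. Thus every trial step along $-d$ is rejected, and every trial step along $d$ is accepted. The expansion along $d$ can then stop only at $b(x_k,d)>\Delta_k$, which contradicts the definition of $\Delta_k$. ∎

## 5. A polynomial variant

In the cycle, each step changes the slacks by a constant factor, yet (3.1) asks for a decrease of only $\gamma\sigma^2$. The remedy is to measure steps relative to the slack, an idea that goes back to Dikin's affine scaling [6]. For $y,z\in\Omega$ and the current $\epsilon$, let

$$
r(y)=\min\{\epsilon,s(y)\},\qquad \ell(y,z)=\frac{\|z-y\|}{\sqrt{r(y)r(z)}} .
$$

> **Algorithm S-LOG-DFL.** Run LOG-DFL with $p=2$ and the following changes.
>
> 1. In place of (3.1), accept a move from $y$ to $z$ if $z\in\Omega$ and
> $$P(z;\epsilon)\le P(y;\epsilon)-\gamma\,\epsilon\,\ell(y,z)^2. \tag{5.1}$$
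> 2. Set $\tilde\alpha_{k+1}^i=\max\{\alpha_k^i,\theta\tilde\alpha_k^i\}$.
> 3. In Step 3, either keep $y_k^{n+1}$ or make one move that satisfies (5.1), using a bounded number of evaluations.

Test (5.1) needs only values already computed for $P$. The second change has an effect only after a step is cut at a bound, and it serves to count evaluations.

### 5.1. Complexity analysis

Appendix A proves Proposition 4.5 for this method as well. Proposition 4.6 then carries over, since its proof uses only that result and the monotonicity of $P$ within a stage.

Fix a stage with parameter $\epsilon$, and put

$$
r_k=r(x_k),\qquad \omega_k=\frac{\max_i\tilde\alpha_k^i}{r_k},\qquad
\ell_k=\sum_{i=1}^n\ell(y_k^i,y_k^{i+1})+\ell(y_k^{n+1},x_{k+1}).
$$

The function $r$ is $M$-Lipschitz, and $|\log a-\log a'|\le|a-a'|/\sqrt{aa'}$ for $a,a'>0$. Hence $|\log r(z)-\log r(y)|\le M\ell(y,z)$. For every point $y$ visited in iteration $k$, including $x_{k+1}$, and for every $i$, it follows that

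$$
e^{-M\ell_k}\le\frac{r(y)}{r_k}\le e^{M\ell_k},\qquad \alpha_k^i\le\ell_kr_ke^{M\ell_k}. \tag{5.2}
$$

**Proposition 5.1.** There is $c_2>0$, independent of the stage, such that (4.1) holds whenever $\max\{\omega_k,\ell_k\}\le c_2\epsilon$.

*Proof.* Since $\epsilon\le\epsilon_0$, for small $c_2$ we obtain from (5.2) that $\Delta_k\le2c_2\epsilon r_k$ and $(g_{\min})_k\ge r_k/2$. For small $c_2$, Lemma A.1 also applies, with $\Lambda_k=\epsilon/r_k^2$. It gives

$$
\frac\epsilon{r_k}\le1+\|\lambda(x_k;\epsilon)\|_1\le C_1+C_1c_2\epsilon_0\,\frac\epsilon{r_k},
$$

where $C_1$ does not depend on $c_2$. If $C_1c_2\epsilon_0\le1/2$, then $\epsilon\le2C_1r_k$. If also $16C_1c_2\le1$, then

$$
\Delta_k\le4C_1c_2r_k^2\le r_k^2/4\le\min\{\epsilon^2,(g_{\min})_k^2\}.\qquad∎
$$

**Theorem 5.2.** For $\eta\in(0,1]$, S-LOG-DFL produces an $\eta$-KKT point of (1.1) within $C\eta^{-3}$ function evaluations, infeasible trials included. If the problem is convex, $C\eta^{-2}$ evaluations suffice.

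*Proof.* We first bound the length of a stage. By (5.1) and the Cauchy–Schwarz inequality,

$$
\sum_k\ell_k^2\le\frac{(n+1)V}{\gamma\epsilon}. \tag{5.3}
$$

Decrease $c_2$ so that $e^{2Mc_2\epsilon_0}\le\theta^{-1/2}$, and define

$$
\zeta=\theta c_2\epsilon,\qquad \Phi_k=\log\max\{1,\omega_k/\zeta\}.
$$

Suppose that iteration $k$ does not end the stage. By (5.2),

$$
\omega_{k+1}\le e^{2M\ell_k}\max\{\theta\omega_k,\ell_k\}.
$$

If $\ell_k\le\zeta$, Proposition 5.1 gives $\theta\omega_k>\zeta$. Then $\omega_{k+1}\le\sqrt\theta\,\omega_k$ and $\Phi_{k+1}\le\Phi_k-\frac12\log(1/\theta)$. If $\ell_k>\zeta$, then $\Phi_{k+1}\le\Phi_k+2M\ell_k+\log(\ell_k/\zeta)$. In both cases

$$
\Phi_{k+1}\le\Phi_k-\tfrac12\log(1/\theta)+C\,\ell_k^2/\zeta^2 .
$$

At the start of the stage, $\Phi_k\le C/\epsilon$ by Proposition 4.6(i) and the boundedness of the tentative steps. Since $\Phi_k\ge0$, summation and (5.3) bound the length of the stage by

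$$
C\big(\epsilon^{-1}+V\epsilon^{-3}\big).
$$

By Proposition 4.6, this is at most $C\epsilon^{-3}$, and at most $C\epsilon^{-2}$ for convex problems. Summing over the stages with $\epsilon\ge c\eta$ and applying Proposition 4.5 proves both bounds for iterations.

It remains to count evaluations. Let $E_k^i$ be the number of expansion trials for coordinate $i$ at iteration $k$. This coordinate costs at most $E_k^i+2$ evaluations. All expansion trials but the last are accepted and shorter than $b$. Together with the new stepsize update, this gives

$$
\tilde\alpha_{k+1}^i\ge\theta\,\delta^{\,1-E_k^i}\,\tilde\alpha_k^i .
$$

The tentative steps are bounded above. Taking logarithms and summing gives $\sum_{k<K}E_k^i\le C(K+1)$. So $K$ iterations cost at most $C(K+1)$ evaluations. ∎

## 6. Concluding remarks

The worst-case complexity of LOG-DFL is $\exp(\Theta(1/\eta))$. The lower bound combines two effects. A constant decrease of the objective can pay for an exponentially small slack, and coordinate steps can then follow a level set of the barrier without ever being rejected. Test (5.1) charges each step for its length relative to the slack, and this restores a polynomial bound.

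The lower bounds are worst-case statements. The problems are fixed, but the starting points depend on $\eta$ and are finely tuned, so the results do not conflict with the good practical behaviour reported in [3, 5]. We have not tested S-LOG-DFL numerically, and we do not claim that the polynomial exponents are sharp. We also do not know whether LOG-DFL is polynomial when there are several convex constraints and the objective is nonconvex.

## Appendix A. Technical results

The following lemma adapts the standard estimate of stationarity by stepsize [2, 4, 10] to the merit function. It holds for both LOG-DFL and S-LOG-DFL. Write $\epsilon=\epsilon_k$ and set

$$
\Lambda_k=\begin{cases}1+\epsilon/s(x_k)^2&\text{for LOG-DFL with }q=0,\\[2pt] \epsilon/\min\{\epsilon,s(x_k)\}^2&\text{in all other cases.}\end{cases}
$$

In both cases $\Lambda_k\ge\min\{1,1/\epsilon_0\}$.

**Lemma A.1.** Suppose that $\Delta_k\le\kappa$ and $2M(n+1/\delta)\Delta_k\le s(x_k)$. Then

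$$
\chi(x_k,\nabla P(x_k;\epsilon))\le C\Lambda_k\Delta_k,\qquad
\|\lambda(x_k;\epsilon)\|_1+\|\mu(x_k;\epsilon)\|_1\le C(1+\Lambda_k\Delta_k).
$$

*Proof.* The convex set $\mathcal B_k$ in (4.10) contains the points $y_k^i$ and all trial points of the Exploration. On this set $s\ge s(x_k)/2$. The gradient of each barrier term therefore has Lipschitz constant at most $6M^2\epsilon/s(x_k)^2$ there. The gradient of each penalty term has Lipschitz constant at most $4M^2/\epsilon$. Hence $\nabla P$ is $C\Lambda_k$-Lipschitz on $\mathcal B_k$. Under either acceptance test, the decrease required of a step $\alpha$ within $\mathcal B_k$ lies between $0$ and $C\Lambda_k\alpha^2$.

Let $d\in\{\pm e^i\}$ satisfy $b(x_k,d)>\Delta_k$, and note that $b(y_k^i,d)=b(x_k,d)$. If $d$ is tried, then some step $\alpha\in(0,\Delta_k/\delta]$ along it is rejected, because the linesearch cannot end at the bound. For that step,

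$$
P(y_k^i+\alpha d;\epsilon)-P(y_k^i;\epsilon)\ge-C\Lambda_k\alpha^2 .
$$

If $d$ is not tried, then a step $\alpha>0$ along $-d$ was accepted, and $P(y_k^i;\epsilon)\ge P(y_k^i-\alpha d;\epsilon)$. In either case the mean value theorem gives $z\in\mathcal B_k$ with $\nabla P(z;\epsilon)^Td\ge-C\Lambda_k\Delta_k$. By Lipschitz continuity,

$$
\nabla P(x_k;\epsilon)^Td\ge-C\Lambda_k\Delta_k\qquad\text{for all }d\in D\text{ with }b(x_k,d)>\Delta_k. \tag{A.1}
$$

The other directions contribute at most $\Delta_k$ to $\chi$. This proves the first estimate.

Let $W=\|\lambda\|_1+\|\mu\|_1$ for the multipliers (4.7) at $x_k$, and note that $|\lambda^Tg(x_k)|=m\epsilon$. If $W<m\epsilon/\kappa$, the second estimate holds. Otherwise, apply Proposition 2.3 to $(\lambda,\mu)/W$. It gives $d\in D$ with $b(x_k,d)>\kappa\ge\Delta_k$ and $\nabla P(x_k;\epsilon)^Td\le M-\kappa W$. Comparison with (A.1) completes the proof. ∎

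*Proof of Proposition 4.5 for both algorithms.* Test (4.1) implies

$$
\Delta_k\le\min\{\epsilon^p,s(x_k)^2\}\le\epsilon^{p/2}s(x_k).
$$

So Lemma A.1 applies when $\epsilon\le\epsilon_*$, for a suitable $\epsilon_*\le1$. In the first case of the definition of $\Lambda_k$, we get $\Lambda_k\Delta_k\le\epsilon^p+\epsilon$. In the second case $p\ge2$, and we get $\Lambda_k\Delta_k\le\epsilon$. Thus the multipliers are bounded and $\chi\le C\epsilon$. Finally,

$$
|\lambda^Tg(x_k)|=m\epsilon,\qquad \|h(x_k)\|_\infty=\tfrac\epsilon2\|\mu\|_\infty\le C\epsilon,\qquad s(x_k)=\frac{\epsilon}{\|\lambda\|_\infty}\ge c\epsilon .\qquad∎
$$
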